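\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\one}{\mathbf{1}}

\title{The Average Cost Bound for Constraint-Tightening Stochastic MPC:\\
A Counterexample and a Short Proof of a Corrected Version}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Lorenzen, Allg\"ower, Dabbene and Tempo on Stochastic
Model Predictive Control asserts constraint satisfaction and a bound on the
average cost. The bound depends on the probability $\epsilon_f$ that the
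previous plan becomes infeasible. We show that the theorem cannot be proved at
full strength: for every $\epsilon_f\in(0,1/2)$ there are admissible designs
which violate the bound by an arbitrarily large factor. The published argument
tacitly assumes that conditioning on feasibility preserves the first two
moments of the disturbance. Under a weaker form of this assumption we give a
short proof with the published constants. Without it, we prove a bound with a
larger constant whenever $\epsilon_f<1$.
\end{abstract}

\section{Introduction}
Performance guarantees in Stochastic Model Predictive Control (SMPC) usually
come from a comparison. The optimal plan is shifted by one step and corrected
for the latest disturbance. If the resulting candidate is feasible, its cost
bounds the next optimal value.

With the probabilistic tubes of \cite{Kou,Can} the candidate is always
feasible, and a telescoping sum bounds the average cost. In \cite{Kor}
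feasibility is secured instead by a constraint on the first step. The scheme
of \cite{Lor} combines these ideas and lets the candidate fail with
probability at most $\epsilon_f$. Theorem~1 of \cite{Lor} states that the
closed loop satisfies its constraints and that
\begin{equation}\label{eq:claim}
  \lim_{t\to\infty}\frac1t\sum_{k=0}^t\PE\|x_k\|_Q^2
  \le(1-\epsilon_f)\sigma+\epsilon_fC,
  \qquad \sigma=\PE\|B_ww\|_P^2,\quad C=L\max_{w\in\W}\|B_ww\|,
\end{equation}
where $L$ is the Lipschitz constant of the optimal value function $V$. The
journal version \cite{LorJ} has the same inequality and essentially the same
argument. We know of no other proof. A related Lipschitz estimate is used in
\cite{Hew}, for a scheme whose undisturbed shifted plan is feasible by
construction. Convergence to the behavior of the unconstrained LQ-optimal
controller is studied in \cite{LorJ,Mun}.

The argument for \eqref{eq:claim} has three gaps. First, it conditions on
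feasibility of the candidate and then uses the unconditional moments of the
disturbance. Second, the Lipschitz estimate compares $V(x_{k+1})$ with the
value at the \emph{predicted} state, and that value is not shown to be at most
$V(x_k)$. Third, the final drift inequality contains only the fraction
$1-\epsilon_f$ of the state cost. Summing it gives
$\sigma+\epsilon_fC/(1-\epsilon_f)$ instead of \eqref{eq:claim}.

This paper makes two main contributions. Theorem~\ref{thm:false} shows that
\emph{\eqref{eq:claim} is false as stated}, so we do not prove the original
theorem at full strength. Theorem~\ref{thm:main} proves it, with an upper limit
in place of the limit and horizon at least two, once the tacit moment
condition is made a hypothesis. The proof rests on one observation: the
disturbances for which the candidate is feasible form a convex set, and a
convex set contains its conditional mean. If this mean is zero, the undisturbed
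shifted plan is feasible, which closes the other two gaps at once. No
stage-by-stage expansion of the cost is needed. The candidate, the Lipschitz
estimate and the telescoping sum are taken from the works above.

Section~\ref{sec:setup} recalls the controller. Section~\ref{sec:main} proves
the corrected theorem and then examines what holds without the moment
condition. Section~\ref{sec:ex} gives the counterexample, and
Section~\ref{sec:concl} concludes.

\paragraph*{Notation}
We write $\|x\|_Q^2=x^\top Qx$, and $\|\cdot\|$ is the Euclidean norm. The
index $k$ is real time and $l$ is prediction time. In Section~\ref{sec:ex},
$a^j$ is the $j$-th entry of a vector $a$ and $\bar a$ is the mean of its
entries. The vector $\one_l$ has ones in its first $l$ entries and zeros
elsewhere, and $\one$ is the vector of ones.

\section{Problem Setup}\label{sec:setup}
The setting is that of \cite{Lor}.\footnote{We follow \cite{LorJ} in correcting
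two misprints, a transpose in the Lyapunov equation and a factor $K$ in the
terminal tightening. We take $T\ge2$ because for $T=1$ the program in
\cite{Lor} contains none of the tightened state constraints.}
The system is
\[
  x_{k+1}=Ax_k+Bu_k+B_ww_k,
\]
where the $w_k$ are independent and identically distributed, have mean zero,
and lie in a compact convex set $\W$. The constraints are
\begin{equation}\label{eq:constr}
  \PP\{[H]_jx_k\le[h]_j\}\ge1-[\varepsilon]_j\quad(k\ge1,\text{ each row }j),
  \qquad Gu_k\le g\quad(k\ge0).
\end{equation}
The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$. We bound
\[
  J_\infty=\limsup_{t\to\infty}\frac1t\sum_{k=0}^t\PE\,\ell(x_k,u_k),
\]
which dominates the left side of \eqref{eq:claim}.

\subsection*{Receding Horizon Optimization}
Fix a horizon $T\ge2$ and a gain $K$ such that $A_{cl}=A+BK$ is Schur. Let $P$
solve $A_{cl}^\top PA_{cl}+Q+K^\top RK=P$. A \emph{plan} is a sequence
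$\pi=(z_l,v_l)_{l\ge0}$ with $z_{l+1}=Az_l+Bv_l$ for all $l$ and $v_l=Kz_l$ for
$l\ge T$. As usual, the terminal weight accounts for the infinite tail, so the
MPC cost is
\[
  J(\pi)=\sum_{l=0}^{T-1}\ell(z_l,v_l)+\|z_T\|_P^2=\sum_{l\ge0}\ell(z_l,v_l).
\]
This is a positive definite quadratic form on the vector space of plans. Let
$S\pi$ be $\pi$ with its first term removed, and let
$r(x)=(A_{cl}^lx,KA_{cl}^lx)_{l\ge0}$. Then
\begin{equation}\label{eq:basic}
  J(S\pi)=J(\pi)-\ell(z_0,v_0),\qquad J(r(x))=\|x\|_P^2 .
\end{equation}

The prediction errors are $e_0=0$ and $e_{l+1}=A_{cl}e_l+B_ww_l$. A plan
satisfies the \emph{tightened constraints} if each scalar row of
\begin{equation}\label{eq:tight}
\begin{aligned}
  H(z_l+e_l)&\le h &&(1\le l\le T-1),\\
  G(v_l+Ke_l)&\le g &&(0\le l\le T-1),\\
  H_T(z_T+e_T)&\le h_T
\end{aligned}
\end{equation}
holds with probability at least $1-[\varepsilon]_j$, $1-\epsilon_u$ and
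$1-\epsilon_T$, respectively. All levels lie in $[0,1)$. Taking quantiles turns
these conditions into linear inequalities on the plan, the first of which we
write as $Hz_1\le\eta_1$. The terminal set $\X_T=\{x:H_Tx\le h_T\}$ is robustly
invariant under $u=Kx$ and lies in
$\tilde\X_T=\{x:HA_{cl}x\le\eta_1,\ GKx\le g\}$.

Let $C_T$ be the set of first terms $(z_0,v_0)$ of plans satisfying the
tightened constraints. Let $C_T^\infty\subseteq C_T$ be a polyhedron whose
projection $X$ onto the state space satisfies
\begin{equation}\label{eq:inv}
  Ax+Bu+B_ww\in X\qquad\text{for all }(x,u)\in C_T^\infty,\ w\in\W .
\end{equation}
The set $X$ is called $C_{T,x}^\infty$ in \cite{Lor}. As there, the following
is assumed throughout.

\begin{ass}\label{ass:bdd}
The set $X$ is bounded.
\end{ass}

\begin{defn}[Controller]
A plan is \emph{feasible} if it satisfies the tightened constraints and
$(z_0,v_0)\in C_T^\infty$. For $x\in X$, let $\pi^*(x)$ minimize $J$ over the
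feasible plans with $z_0=x$, and put $V(x)=J(\pi^*(x))$. The controller applies
the first input $u(x)$ of $\pi^*(x)$.
\end{defn}

We use one standard fact \cite{Bem}: the minimizer of a strictly convex
quadratic program, whose linear term and right-hand sides are affine in a
parameter, is continuous and piecewise affine on the set of feasible
parameters, with finitely many pieces. Hence $u$ is continuous, and on $X$ the
function $V$ has a Lipschitz constant $L$ and a maximum $V_{\max}$.

\begin{defn}[Candidate]
For $x\in X$ and a vector $w$, the \emph{candidate} is the plan
$S\pi^*(x)+r(B_ww)$. It starts at $x^+(w)=Ax+Bu(x)+B_ww$, and its cost is
denoted by $\tilde J(w)$. Let $F(x)$ be the set of $w$ for which it is
feasible, and let $\epsilon_f=\sup_{x\in X}\PP\{w\notin F(x)\}$.
\end{defn}

This is the candidate used in the proof in \cite{Lor} and made explicit in
\cite[Definition~3]{LorJ}.

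\section{Main Results}\label{sec:main}

\subsection{The Corrected Theorem}
We begin with the missing hypothesis.

\begin{ass}\label{ass:mom}
There are $\epsilon\in[0,1)$ and $s\ge0$ such that, for each $x\in X$, some
measurable set $\W_x\subseteq F(x)$ satisfies
\[
  \PP(\W_x)\ge1-\epsilon,\qquad \PE\{w\mid\W_x\}=0,\qquad
  \PE\{\|B_ww\|_P^2\mid\W_x\}\le s .
\]
\end{ass}

The computation in \cite{Lor,LorJ} takes for granted the case $\W_x=F(x)$,
$\epsilon=\epsilon_f$, $s=\sigma$. In that case the bound below is exactly the
one in \eqref{eq:claim}.

\begin{thm}\label{thm:main}
Let $x_0\in X$. Then the optimization is feasible at all times and the closed
loop satisfies \eqref{eq:constr}. If Assumption~\ref{ass:mom} holds, then
\[
  J_\infty\le(1-\epsilon)s+\epsilon C .
\]
\end{thm}

\begin{proof}
By \eqref{eq:inv} the state stays in $X$, where a feasible plan exists. The
input rows of \eqref{eq:tight} with $l=0$ give $Gu_k\le g$. Given $x_k$, the
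next state has the law of $z_1+e_1$. The state rows with $l=1$ therefore give
the chance constraints conditionally on $x_k$, and so also unconditionally.

Fix $x\in X$. Since $J$ is quadratic, \eqref{eq:basic} gives a vector
$\lambda$ such that
\begin{equation}\label{eq:cand}
  \tilde J(w)=V(x)-\ell(x,u(x))+\lambda^\top w+\|B_ww\|_P^2 .
\end{equation}
The candidate is affine in $w$, so $F(x)$ is closed and convex. It therefore
contains $\PE\{w\mid\W_x\}=0$. Optimality and the Lipschitz property now give
\[
  V(x^+(w))\le\tilde J(w)\ \text{ on }\W_x,\qquad
  V(x^+(w))\le V(x^+(0))+C\le\tilde J(0)+C\ \text{ on }\W .
\]
Let $\theta(w)\in[0,1]$ equal $(1-\epsilon)/\PP(\W_x)$ on $\W_x$ and $0$
elsewhere. Combine the two bounds with weights $\theta$ and $1-\theta$ and take
expectations. As $\PE\,\theta=1-\epsilon$ and $\PE\{\theta w\}=0$, we obtain
\begin{equation}\label{eq:drift}
  \ell(x,u(x))+\PE\,V(x^+(w))-V(x)\le\gamma
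\end{equation}
with $\gamma=(1-\epsilon)s+\epsilon C$. Summing along the closed loop and using
$V\ge0$ gives $\sum_{k=0}^t\PE\,\ell(x_k,u_k)\le V(x_0)+(t+1)\gamma$. Hence
$J_\infty\le\gamma$.
\end{proof}

\begin{rem}
Suppose that the law of $w$ is rotation invariant, like the truncated Gaussian
in the example of \cite{Lor}. Suppose also that every $F(x)$ contains a ball
about the origin of probability at least $1-\epsilon>0$. Conditioning on this
ball keeps the direction of $w$ uniform and independent of $\|w\|$, and does not
increase the mean of $\|w\|^2$. So Assumption~\ref{ass:mom} holds with this
$\epsilon$ and $s=\sigma$.
\end{rem}

\begin{cor}\label{cor:sym}
If $x_0\in X$, $\epsilon_f<1/2$, and $w$ has the same law as $-w$, then
$J_\infty\le\sigma+2\epsilon_fC$.
\end{cor}

\begin{proof}
Take $\W_x=F(x)\cap(-F(x))$, $\epsilon=2\epsilon_f$ and
$s=\sigma/(1-\epsilon)$.
\end{proof}

\subsection{Bounds Without the Moment Condition}
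The two results of this subsection are not needed for
Theorem~\ref{thm:main}. The first keeps the linear dependence on $\epsilon_f$
for every disturbance law, at the price of a larger constant.

\begin{prop}\label{prop:gen}
Let $x_0\in X$ and $\epsilon_f<1$, and put $d=\max_{w\in\W}\|B_ww\|_P$. Then
\[
  J_\infty\le\sigma+\epsilon_fC',\qquad C'=2C+4d\sqrt{V_{\max}} .
\]
\end{prop}

\begin{proof}
Fix $x\in X$ and $w'\in F(x)\cap\W$. For $w\in\W$ let
$\alpha=V(x^+(w'))^{1/2}$ and $\beta=\tilde J(w)^{1/2}$. The triangle
inequality for the norm $J^{1/2}$ gives
$\alpha\le\tilde J(w')^{1/2}\le\beta+2d$. Hence
\[
  V(x^+(w))-\tilde J(w)\le2C+\alpha^2-\beta^2
  \le2C+2\alpha(\alpha-\beta)\le C'.
\]
The left side is nonpositive on $F(x)$, so its expectation is at most
$\epsilon_fC'$. By \eqref{eq:cand} and $\PE\,w=0$, inequality \eqref{eq:drift}
holds with $\gamma=\sigma+\epsilon_fC'$. Sum as before.
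\end{proof}

The second result recovers \eqref{eq:claim} for a common design. Its
mechanism, absorption in a region where the controller is linear, is known from
\cite{LorJ,Mun}. We include a direct proof.

\begin{prop}\label{prop:lq}
Let $x_0\in X$ and $\epsilon_f<1$. Let $K$ be the unconstrained LQ-optimal gain
and let $C_T^\infty$ be maximal. Suppose that, for some $\delta>0$, the set
$\X_T$ contains every $x$ with $\|x-e\|_Q\le\delta$, whenever $e$ is a value of
some $e_l$ for disturbances in $\W$. Then $J_\infty=\sigma\le C$. In
particular, $J_\infty\le(1-\epsilon_f)\sigma+\epsilon_fC$.
\end{prop}

\begin{proof}
Let $x\in\X_T$ and consider the plan $r(x)$. The states $z_l+e_l$ follow the
feedback $u=Kx$ and stay in $\X_T$. So the input and terminal rows of
\eqref{eq:tight} hold surely, and the state rows hold with the required
probability by conditioning on the preceding state. By maximality, $C_T^\infty$
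contains the invariant set $\{(x,Kx):x\in\X_T\}$. Thus the unconstrained
minimizer $r(x)$ is feasible, and $u(x)=Kx$ and $V(x)=\|x\|_P^2$ on $\X_T$.
Since $0$ and $B_ww$ lie in $\X_T$, we get $\|B_ww\|_P^2=V(B_ww)-V(0)\le C$.
Hence $\sigma\le C$.

Now let $e_k$ be driven by the actual disturbances. Being an unconstrained
minimizer, $r(e_k)$ is $J$-orthogonal to all plans starting at $0$. So
$\pi^*(x_k)$ also minimizes $J(\pi-r(e_k))$ over the feasible plans starting at
$x_k$. Call the minimum $\Phi_k$. Since $r(e_{k+1})=Sr(e_k)+r(B_ww_k)$, a
feasible candidate gives
\[
  \Phi_{k+1}\le J\bigl(S(\pi^*(x_k)-r(e_k))\bigr)\le\Phi_k-\|x_k-e_k\|_Q^2 .
\]
The decrease exceeds $\delta^2$ while $x_k\notin\X_T$, and
$\Phi_0\le V_{\max}$. Fix an integer $m>V_{\max}/\delta^2$. From any state of
$X$, the closed loop then reaches $\X_T$ within $m$ steps with probability at
least $(1-\epsilon_f)^m$, and it stays there. Hence
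$\PP\{x_k\notin\X_T\}\to0$. The left side of \eqref{eq:drift} equals $\sigma$
on $\X_T$ and is bounded on $X$, so summing gives $J_\infty=\sigma$.
\end{proof}

\section{Counterexample}\label{sec:ex}
We now show that some additional hypothesis is necessary, even if the right
side of \eqref{eq:claim} is multiplied by a constant depending on $\epsilon_f$.

\begin{thm}\label{thm:false}
Let $\epsilon\in(0,1/2)$ and $\kappa\ge1$. There is a design as in
Section~\ref{sec:setup}, satisfying Assumption~\ref{ass:bdd}, with $\X_T$ and
$C_T^\infty$ maximal, $\varepsilon=0$, $\epsilon_T=0$ and
$\epsilon_u=\epsilon_f=\epsilon$, and there is $x_0\in X$, such that
\[
  \|x_k\|_Q^2>\kappa(\sigma+C)
\]
for all $k$ and all disturbance sequences. In particular, \eqref{eq:claim}
fails.
\end{thm}

The rest of this section is the proof. The idea is that a skewed disturbance
makes the predicted input bounds wider on one side than the real ones. The
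optimizer keeps loading a delay line, because it expects to cancel the load at
the far end. The real input is never large enough to do so.

\subsection{The System}
Put $M=2/\epsilon$ and $\W=I=[1-M,1]$. Let $w=1$ with probability $1-\epsilon$,
and let $w$ be uniform on $I$ otherwise. Then $\PE\,w=1-\epsilon M/2=0$, and
the support of $w$ is $I$. Fix an integer $N\ge8\kappa M^2$, and put $T=N+1$
and $c=(N+2)M$. A number $\rho$ with $0<\rho\le(N+1)^{-1/2}$ will be chosen
last.

The state is $(y,\xi,\nu)\in\R\times\R^N\times\R^N$ and the input is
$(a,b,f)\in\R^N\times\R\times\R$. The dynamics and the cost are
\begin{gather*}
  y^+=\xi^1+\bar a,\qquad
  \xi^+=(\xi^2,\dots,\xi^N,\;cy+b),\qquad
  \nu^+=(\nu^N+f+\rho w,\;\nu^1,\dots,\nu^{N-1}),\\
  \ell=c^2y^2+\|\xi\|^2+\|\nu\|^2+\|a\|^2/N+b^2+f^2 .
\end{gather*}
The state constraints are $y\in I$ and $\nu^1\in\rho I$. The input constraints
are $a\in I^N$, $-b\in cI$ and $-f\in\rho I$. The levels are $\varepsilon=0$,
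$\epsilon_T=0$ and $\epsilon_u=\epsilon$. The gain $K$ is
\[
  a=\nu/\rho-\xi^1\one,\qquad b=-cy,\qquad f=-\nu^N .
\]
Under this gain $y^+=\bar\nu/\rho$, zero enters the delay line $\xi$, and
$\rho w$ enters the delay line $\nu$. So $A_{cl}$ is nilpotent. For
$1\le l\le T$, the error $e_l$ has components
\begin{equation}\label{eq:err}
  y=\frac1N\sum_{i=0}^{l-2}w_i,\qquad \xi=0,\qquad
  \nu^j=\begin{cases}\rho w_{l-j},&j\le l,\\0,&j>l.\end{cases}
\end{equation}
The only nonzero entries of the plan $r(B_ww)$ are
\begin{equation}\label{eq:resp}
  \nu_{l-1}^{l}=\rho w,\quad a_{l-1}^{l}=w,\quad y_l=w/N,\quad b_l=-cw/N
  \quad(1\le l\le N),\qquad f_{N-1}=-\rho w .
\end{equation}

\subsection{Feasible Region}
\emph{Terminal constraint.} The set $\tilde\X_T$ is given by $y\in I$,
$\bar\nu\in\rho I$, $\nu^N\in\rho I$ and $\nu/\rho-\xi^1\one\in I^N$. Its
maximal robustly invariant subset is
\[
  \X_T=\{y\in I,\ \ \nu\in\rho I^N,\ \ \nu/\rho-\xi^1\one\in I^N,\ \
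  \xi^2=\dots=\xi^N=0\}.
\]
Indeed, this set is invariant and lies in $\tilde\X_T$. Conversely, each
$\nu^j$ eventually reaches position $N$. Each $\xi^j$ with $j\ge2$ reaches
position $1$, where it must satisfy $w-\xi^j\in I$ for all $w\in I$.

By \eqref{eq:err}, the components $y$ and $\nu^j/\rho$ of $e_T$ each have
support $I$, and $e_T\in\X_T$. Hence the tightened terminal constraint is
exactly $z_T=0$.

\emph{Tightened constraints.} We claim that they are equivalent to the
following conditions, for $0\le l\le N$:
\begin{gather}
  \nu_0\in\rho I^N,\qquad f_l=-\nu_l^N,\qquad -b_0\in cI,\qquad
  b_l=-cy_l\ \text{ if }l\ge1,\label{eq:red1}\\
  y_{l+1}\in(1-l/N)I,\qquad a_l+\one_l\in I^N .\label{eq:red2}
\end{gather}
By \eqref{eq:err}, the state rows together with $z_T=0$ are equivalent to the
two equalities in \eqref{eq:red1} and the condition on $y_{l+1}$. The rows for
$b_0$ and for $f_0,\dots,f_{N-1}$ contain no error term and give the two
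inclusions in \eqref{eq:red1}. The remaining rows for $b$ and $f$ then hold
surely. Finally, the rows for $a_l^j$ concern $a_l^j+w_{l-j}$ if $j\le l$, and
$a_l^j$ alone otherwise. Since $\epsilon<1/2$, an inequality in a single $w$ has
probability at least $1-\epsilon$ if and only if it holds at $w=1$. This gives
the condition on $a_l$.

\emph{First step constraint.} For an initial state $(y,\xi,\nu)$ write
$\xi^{N+1}=cy+b_0$. Then $y_{l+1}=\xi^{l+1}+\bar a_l$ for $0\le l\le N$, and
$\bar a_l$ can take any value in $I-l/N$. So \eqref{eq:red2} can be met if and
only if
\begin{equation}\label{eq:box}
  \xi^{l+1}\in[-(1-l/N)M,\ M]\qquad(0\le l\le N).
\end{equation}
The projection of $C_T$ is therefore the bounded box given by
$y\in I+[0,M/c]$, $\nu\in\rho I^N$, and \eqref{eq:box} for $l<N$. Every
successor of a pair in $C_T$ lies in this box, because $y_1\in I$, $w\in I$, and
the intervals in \eqref{eq:box} grow as $l$ decreases. Hence the maximal
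invariant set is $C_T^\infty=C_T$, the box is $X$, and
Assumption~\ref{ass:bdd} holds.

\subsection{Closed Loop Cost}
\emph{The state does not approach the origin.} Let $y=1$, $\xi=M\one$ and
$\nu\in\rho I^N$. This state lies in $X$, and \eqref{eq:red2} forces
$y_1\in I\cap(M+I)=\{1\}$.

The variables $\zeta=\xi^{N+1}$ and $a_N$ are decoupled from the other free
variables, both in the cost and in the constraints. They satisfy
$\zeta\in[0,M]$ and $\bar a_N=-\zeta$, and the cheapest choice
$a_N=-\zeta\one$ is feasible. Since $\zeta$ spends $N$ steps in the delay line,
its total cost is
\[
  (\zeta-c)^2+N\zeta^2+\zeta^2 .
\]
The minimizer is $\zeta=c/(N+2)=M$, which is feasible because $-b_0=c-M\in cI$.
So the successor again has $y=1$ and $\xi=M\one$, whatever the disturbance.
Starting from $x_0=(1,M\one,0)$, we obtain
\begin{equation}\label{eq:stuck}
  \|x_k\|_Q^2\ge c^2\qquad\text{for all }k .
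\end{equation}

\emph{The value of $\epsilon_f$.} Take any $x\in X$ and $w=1$, and mark the
entries of the candidate by a tilde. It satisfies \eqref{eq:red1}: the
equalities hold for both of its summands, $\tilde\nu_0\in\rho I^N$, and
$-\tilde b_0=cy_1\in cI$. By \eqref{eq:resp}, for $l<N$,
\[
  \tilde y_{l+1}=y_{l+2}+1/N\in(1-l/N)I,\qquad
  \tilde a_l+\one_l=a_{l+1}+\one_{l+1}\in I^N .
\]
Also $\tilde y_{N+1}=0$ and $\tilde a_N=0$. So \eqref{eq:red2} holds, and
$1\in F(x)$ for every $x\in X$.

When $\xi=M\one$, the condition $y_2=M+\bar a_1\le1-1/N$ puts every entry of
$a_1$ at its lower bound, so $a_1^1=-M$. Then $\tilde a_0^1=w-M$, which lies
outside $I$ for $w<1$. Hence $\epsilon_f=\epsilon$, and this value is attained
at every step of the trajectory above.

\emph{The constants $\sigma$ and $C$.} From \eqref{eq:resp}, $|w|\le M$ and
$c^2\ge N$,
\[
  \sigma=\bigl(1+(N+1)\rho^2+2c^2/N\bigr)\,\PE\,w^2
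  \le\frac{4M^2c^2}{N}\le\frac{c^2}{2\kappa}.
\]
The terminal cost of a feasible plan is zero, and by \eqref{eq:red1} its
components $\nu_l$ and $f_l$ are fixed linear functions of $\nu_0$. The rest of
the optimization involves neither $\nu$ nor $\rho$. Thus
$V=V_0(y,\xi)+\nu^\top D\nu$, where the Lipschitz function $V_0$, its domain and
the matrix $D$ do not depend on $\rho$. Since $\nu\in\rho I^N$ on $X$, the
Lipschitz constant $L$ stays bounded as $\rho\to0$. Hence $C\le L\rho M\to0$.

Choose $\rho$ so small that $C<c^2/(2\kappa)$. Then $\kappa(\sigma+C)<c^2$, and
\eqref{eq:stuck} proves Theorem~\ref{thm:false}.\qed

\section{Conclusions and Further Work}\label{sec:concl}
For horizons $T\ge2$, the feasibility and constraint satisfaction statements of
\cite{Lor} hold, but the average cost bound does not hold in general. Under
Assumption~\ref{ass:mom} with $\epsilon=\epsilon_f$ and $s=\sigma$, the bound
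follows in a few lines from the convexity of $F(x)$. Without that assumption,
Proposition~\ref{prop:gen} gives a replacement for all $\epsilon_f<1$.
Theorem~\ref{thm:false} shows that its constant $C'$ cannot be replaced by a
fixed multiple of $C$.

The counterexample uses a skewed disturbance, a gain that is not LQ-optimal,
and a terminal set with empty interior. None of these is excluded in
\cite{Lor}. We have not settled whether the bound of Corollary~\ref{cor:sym}
for symmetric disturbances can be improved to \eqref{eq:claim}, or whether the
margin $\delta$ in Proposition~\ref{prop:lq} can be removed.

\end{document}
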